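\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\head}[1]{\vskip 2.5em\noindent\textbf{#1}\vskip 1em}
\newcommand{\topic}[1]{\vskip 1em\noindent\textbf{#1}}
\newcommand{\stm}[1]{\vskip 1em\noindent\textsc{#1}}
\newcommand{\done}{\hfill$\Box$\vskip 0.5em}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{P}{\rightarrow}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\noindent\textbf{\large Cure-rate estimation without a cut-off: Case-1 interval
censoring with observable cure}

\vskip 1em\noindent{\it Running title}: Cure-rate without a cut-off
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 1em\noindent\textbf{ABSTRACT. Under Case-1 interval censoring the
nonparametric maximum-likelihood estimator (NPMLE) of the cure-rate is
inconsistent, and the tail-averages that replace it need a cut-off point. We
study the NPMLE when each individual eventually has either the event or a
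recognizable cure, and is inspected once, at an independent time with a
continuous distribution. For every sample size and every such model, its mean
squared error is within a universal factor of a variance-bias criterion at the
best cut-off. A two-point lower bound of the same order holds at every
distribution. We also give a finite-sample confidence interval of adaptive
length. For cure-rates strictly between 0 and 1 we find the limiting
distribution of the NPMLE under two kinds of tail condition. Abrupt tails give
a skew-normal law and a chi-square pivot. Regularly varying, balanced tails give
a non-normal law defined by a projection of white noise.}

\head{1. Introduction}

Suppose that each patient in a study is examined only once, and that we wish to
estimate the proportion $p$ who will never have a certain event. If the
examination shows only whether the event has already occurred, we have
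\emph{Case-1 interval censoring}, or \emph{current-status} data, with
\emph{cure-rate} $p$. Sometimes the examination shows more. An infection, for
example, may be found to have progressed to disease, to have cleared, or to be
still present. Some patients are then known to be cured, though the time of cure
is unknown, as is the fate of those whose infection persists.

Sen and Tan (2007) treated the first situation. They showed that the NPMLE of
$p$ is inconsistent, and replaced it by two statistics: the average of the
event indicators beyond a cut-off point, and a partial maximum of such averages.
When the bias is negligible, the limits are normal and half-normal respectively.
The best cut-off depends on the unknown tail of the event time. They left the
case of known cures for later study. Under right censoring that case has been
considered by Laska and Meisner (1992), by Safari \emph{et al.} (2021), and by
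Betensky and Schoenfeld (2001), who let a \emph{time-to-cure} compete with the
time-to-event.

In this paper we add a time-to-cure to the current-status model and ask whether
a cut-off is still needed. The conflict between variance and bias remains, since
late inspections are few and early ones leave many cases undecided. Moreover,
monotone maximum-likelihood estimators usually need a penalty or trimming at a
boundary (Woodroofe and Sun, 1993; Kulikov and Lopuha\"a, 2006). We show that
here the unmodified NPMLE resolves the conflict by itself. It loses only a
universal constant factor, with no logarithmic term and no smoothness or tail
assumption.

The likelihood is that of current-status data with two competing risks (Hudgens
\emph{et al.}, 2001; Jewell \emph{et al.}, 2003). The closest earlier work is by
Groeneboom, Maathuis and Wellner (2008a, b). They characterized the NPMLE,
proved the global rate $n^{1/3}$, and found the local rate and limit at interior
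points where the densities are positive. Uniform rates under regularity
conditions are given by Malov (2019), and normal limits for discrete inspection
times by Maathuis and Hudgens (2011). The cure-rate is the total mass of a
sub-distribution function, so the interior theory does not apply to it. The
global rate does imply consistency under sufficient follow-up, but the bound it
yields is our variance-bias trade-off with $n^{2/3}$ in place of $n$. We know of
no earlier risk bound of the correct order, or limit law, for the total mass
under continuous inspection times.

In Section 2 we bound the NPMLE, which has no closed form, by statistics of the
kind used by Sen and Tan. Section 3 contains the upper and lower risk bounds and
the confidence interval. Section 4 gives the limiting distributions. The normal
and half-normal laws appear there as the two ends of one family of limits of a
single estimator.

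\head{2. Model, likelihood equations and bounds for the NPMLE}

Each individual is \emph{resolved} at a time $0\le T<\infty$, either by the
event ($J=1$) or by cure ($J=2$). The joint law of $(T,J)$ is arbitrary. For
$j=1,2$ put
$$q_j=P\{J=j\},\qquad F_j(t)=P\{T\le t,J=j\},\qquad \bar F_j=q_j-F_j,$$
and let $S=\bar F_1+\bar F_2$ be the survival function of $T$. The cure-rate is
$p=q_2$, and we write $\sigma^2=p(1-p)$. The inspection time $Y\ge0$ is
independent of $(T,J)$ and has a continuous distribution function $G=1-\bar G$.
We observe $n$ independent copies of $Y$ together with
$$\delta_0=I(T>Y),\qquad \delta_j=I(T\le Y,J=j),\quad j=1,2.$$
Nothing else is assumed until Section 4.

It is convenient to number the individuals \emph{backwards}, so that
$Y_1>Y_2>\cdots>Y_n$. The pairs $(T_i,J_i)$ are still iid and independent of the
$Y$'s. Define the tail counts
$$N_j(k)=\sum_{i\le k}\delta_{ji},\qquad j=0,1,2,\quad 0\le k\le n.$$
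For $j=1,2$, let $\gamma_j(k)\ge0$ be the amount by which the least concave
majorant of $N_j$ on $\{0,\ldots,n\}$ exceeds $N_j$ at $k$.

\topic{The NPMLE.} The log-likelihood is
$$L=\sum_{i=1}^n\{\delta_{1i}\log F_1(Y_i)+\delta_{2i}\log F_2(Y_i)
+\delta_{0i}\log S(Y_i)\}.$$
It depends only on the probabilities of the sets $\{Y_{k+1}<T\le Y_k,\ J=j\}$,
$0\le k\le n$, where $Y_0=\infty$ and $Y_{n+1}=-\infty$. Let $(m_{jk})$ be a
maximizing probability vector, and put
$$\hat F_{jk}=\sum_{h\ge k}m_{jh},\qquad \hat S_k=1-\hat F_{1k}-\hat F_{2k},
\qquad \hat q_j=\hat F_{j0},\qquad \hat p_n=\hat q_2.$$
Thus $\hat F_{jk}$ is non-increasing in $k$, $\hat S_k$ is non-decreasing, and
$\hat S_0=0$. The value $\hat p_n$ is unique unless the latest inspection finds
an unresolved case (Groeneboom \emph{et al.}, 2008a, Proposition 2.3). Our
results hold for every measurable choice of maximizer.

Call $h$ a \emph{$j$-point} if $m_{jh}>0$. With $0/0=0$, define
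$$A_j(k)=\sum_{i\le k}\frac{\delta_{ji}}{\hat F_{ji}},\qquad
D(k)=n-\sum_{i>k}\frac{\delta_{0i}}{\hat S_i}.$$
At the maximum, $\partial L/\partial m_{jk}=A_j(k)+n-D(k)$ and
$\sum m_{jk}\,\partial L/\partial m_{jk}=n$. The Kuhn--Tucker conditions are
therefore
\begin{equation}\label{kt}
A_j(k)\le D(k),\quad\mbox{with equality if $k$ is a $j$-point}.
\end{equation}
This is the characterization in Proposition 2.6 of Groeneboom \emph{et al.}
(2008a). Put $a_j(k)=A_j(k)-k$ and $d(k)=D(k)-k$. The next lemma lets us treat
the two coupled systems in Eq.\eqref{kt} one at a time.

\stm{Lemma 1.} For $0\le k\le n$,
\begin{itemize}
\item[(a)] $\hat F_{1k}a_1(k)+\hat F_{2k}a_2(k)+\hat S_kd(k)=0$ and $d(k)\ge0$;
in particular $a_j(k)\ge0$ at every $j$-point;
\item[(b)] $\hat q_j\,a_j(k)\le\gamma_{3-j}(k)$ for $j=1,2$.
\end{itemize}

\noindent\textsc{Proof:} (a) The sum
$\hat F_{1k}A_1(k)+\hat F_{2k}A_2(k)+\hat S_kD(k)$ is zero at $k=0$. Replacing
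$k$ by $k+1$ in the three weights changes it by $\sum_jm_{jk}(D(k)-A_j(k))=0$.
Then replacing $k$ by $k+1$ in $A_1,A_2,D$ adds
$\delta_{1,k+1}+\delta_{2,k+1}+\delta_{0,k+1}=1$. So the sum equals $k$. The
weights add up to one, which gives the identity, and Eq.\eqref{kt} gives
$k\le D(k)$.

(b) By symmetry take $j=2$. We first show that
\begin{equation}\label{chord}
\hat F_{1k}a_1(k)\ge-\gamma_1(k).
\end{equation}
This is clear if $k=0$ or $\hat F_{1k}=0$. Otherwise let $h_1$ be the smallest
1-point $\ge k$, and let $h_0$ be the largest 1-point $<k$, or $0$ if there is
none. Then $a_1(h_0)\ge0$, $a_1(h_1)\ge0$, and $\hat F_{1i}=\hat F_{1k}$ for
$h_0<i\le h_1$. Hence $\hat F_{1k}a_1(\cdot)-N_1(\cdot)$ is affine on
$[h_0,h_1]$. Writing $k=wh_0+(1-w)h_1$, we get
\begin{align*}
\hat F_{1k}a_1(k)&\ge\hat F_{1k}\{a_1(k)-wa_1(h_0)-(1-w)a_1(h_1)\}\\
&=N_1(k)-wN_1(h_0)-(1-w)N_1(h_1)\ \ge\ -\gamma_1(k).
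\end{align*}
Now $0\le\hat q_2-\hat F_{2k}\le\hat S_k$, $a_2\le d$ and $d\ge0$. By Part (a)
and Eq.\eqref{chord},
$$\hat q_2a_2(k)\le\hat F_{2k}a_2(k)+\hat S_kd(k)=-\hat F_{1k}a_1(k)
\le\gamma_1(k).$$
\done

\stm{Theorem 1.} For $j=1,2$ and $1\le k\le n$,
\begin{equation}\label{low}
\hat q_j\ge\frac{N_j(k)}k-\frac{\gamma_{3-j}(k)}k,
\end{equation}
and for $1\le k<l\le n$,
\begin{equation}\label{up}
\hat q_j\le\max_{h\ge k}\frac{N_j(h)}h+\frac{N_0(l)}{l-k}.
\end{equation}

\noindent\textsc{Proof:} Since $\hat F_{ji}\le\hat q_j$, Lemma 1(b) gives
$N_j(k)\le\hat q_jA_j(k)\le k\hat q_j+\gamma_{3-j}(k)$, which is Eq.\eqref{low}.

Let $\pi$ be the maximum in Eq.\eqref{up}. We may suppose $\pi<\hat q_j$. Take
$\pi<u<\hat q_j$ and let $h$ be the largest index with $\hat F_{jh}\ge u$. Then
$h$ is a $j$-point, and $\hat S_i>\hat q_j-u$ for $i>h$. By Lemma 1(a),
$$h\le D(h)=A_j(h)\le N_j(h)/u.$$
As $u>\pi$, this forces $h<k$, and then $D(h)\le N_j(k)/u\le k$. Consequently
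$$l\le D(l)=D(h)+\sum_{h<i\le l}\frac{\delta_{0i}}{\hat S_i}
\le k+\frac{N_0(l)}{\hat q_j-u}.$$
Solve for $\hat q_j$ and let $u\downarrow\pi$.\done

\stm{Remark 1.} For $j=1$, the leading terms in Eq.\eqref{low} and
Eq.\eqref{up} are the first and second estimators of $1-p$ of Sen and Tan
(2007), with cut-off $Y_k$. The bounds hold for all cut-offs simultaneously,
while $\hat q_j$ involves none. We are therefore free to use the best one in the
analysis.

\head{3. The NPMLE and the best cut-off point}

For $x$ with $\bar G(x)>0$, let
$$\nu(x)=n\bar G(x),\qquad b(x)=\int_x^\infty S\,dG\big/\bar G(x).$$
These are the expected number of inspections after $x$ and the chance that such
an inspection finds an unresolved case. Define
$$M_n(x)=\frac{p(1-p)}{\nu(x)}+\Big(b(x)+\frac1{\nu(x)}\Big)^2,\qquad
M_n^*=\min\{1,\inf_xM_n(x)\}.$$
This is the variance-bias criterion of Sen and Tan with two changes. The bias
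involves $S$ in place of $\bar F_1$, and the term $1/\nu$ has been added to cover
$p$ near 0 or 1. Part (b) below shows that $M_n^*$ is the appropriate benchmark.
It measures difficulty by the hardest single alternative, in the manner of
Donoho and Liu (1991) and Cai and Low (2015).

\stm{Theorem 2.} For every $n$, every continuous $G$ and every law $P$ of $(T,J)$,
\begin{itemize}
\item[(a)] $E_P(\hat p_n-p)^2\le32M_n^*$;
\item[(b)] there is a law $P'$, with the same distribution of $T$ and with
cure-rate $p'$, such that every estimator $\tilde p$ satisfies
$$\max\{E_P(\tilde p-p)^2,\ E_{P'}(\tilde p-p')^2\}\ge M_n^*/416.$$
\end{itemize}

\noindent\textsc{Proof:} (a) Let $U(h)=\sum_{i\le h}\{I(J_i=2)-p\}$. Then
\begin{equation}\label{dom}
N_2(h)\le q_2h+U(h),\qquad N_1(h)\le q_1h-U(h).
\end{equation}
Using Eq.\eqref{up} for both values of $j$, we obtain
\begin{equation}\label{basic}
|\hat p_n-p|\le\max_{h\ge k}\frac{|U(h)|}h+\frac{N_0(l)}{l-k},
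\qquad 1\le k<l\le n.
\end{equation}
Averages of iid variables form a reverse martingale, so Doob's inequality gives
\begin{equation}\label{doob}
E\max_{h\ge k}(U(h)/h)^2\le4\sigma^2/k.
\end{equation}

Fix $x$ and let $l$ be the number of $Y_i\ge x$. It is binomial with mean
$\nu=\nu(x)$ and is independent of $U$. Given $l$, the count $N_0(l)$ is
Binomial$(l,b)$ with $b=b(x)$. If $l\ge2$, take $k=\lfloor l/2\rfloor$, so that
$k\ge(l+1)/4$ and $l-k\ge l/2$. Then
$$E[(\hat p_n-p)^2\mid l]\le\frac{8\sigma^2}k+8\Big(b^2+\frac bl\Big)
\le\frac{32\sigma^2+12b}{l+1}+8b^2.$$
If $l\le1$, the squared error is at most $1\le6/\{(l+1)(l+2)\}$. For a binomial
variable, $E(l+1)^{-1}\le\nu^{-1}$ and $E\{(l+1)(l+2)\}^{-1}\le\nu^{-2}$. The
risk is thus at most $32\sigma^2/\nu+8(b+1/\nu)^2$. It is also at most 1.

(b) Let $\eps=(M_n^*/13)^{1/2}$. Randomizing if necessary, choose $t$ and an
event $B$ of probability $\eps$ with $\{T>t\}\subset B\subset\{T\ge t\}$. For
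one $j$, the event $B\cap\{J=j\}$ has probability at least $\eps/2$. Obtain $P'$
by changing the value of $J$ on that event. Then $|p'-p|\ge\eps/2$ and $S$ is
unchanged. Each $F_j(y)$ changes by at most $\eps$, and does not change if
$S(y)\ge\eps$.

Put $w=nP\{S(Y)<\eps\}$. We claim that the total variation distance between the
two laws of the sample is at most $1/2$. It is at most $\eps w$, so suppose
$\eps w>1/2$. At $x=\inf\{y:S(y)<\eps\}$ we have $\nu(x)=w$ and $b(x)\le\eps$.
Hence
$$13\eps^2\le M_n(x)\le\sigma^2/w+9\eps^2.$$
It follows that $\eps^2w\le\sigma^2/4$, and so $\eps<\sigma^2/2\le\min_jq_j/2$.
Therefore $F_j(y)\ge q_j/2$ whenever $S(y)<\eps$. Bounding the Kullback--Leibler
divergence of one observation by its chi-square divergence, we find that the
divergence for the sample is at most
$$w\eps^2(2/q_1+2/q_2)=2w\eps^2/\sigma^2\le1/2.$$
Pinsker's inequality proves the claim.

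Finally, integrate $(\tilde p-p)^2+(\tilde p-p')^2\ge\eps^2/8$ against the
minimum of the two densities. The two risks add up to at least $\eps^2/16$, so
one of them is at least $\eps^2/32=M_n^*/416$.\done

\stm{Example 1.} Suppose $S/\bar G^\alpha$ is bounded away from 0 and $\infty$
near the right endpoint $\tau_G$ of $G$, for some $\alpha>0$. Then
$(M_n^*)^{1/2}$ is of order $n^{-\alpha/(2\alpha+1)}$ if $0<p<1$, and of order
$n^{-\alpha/(\alpha+1)}$ if $p$ is 0 or 1. If $T$ is Exponential$(\lambda)$, $Y$
is Exponential$(\mu)$ and $0<p<1$, the rate is $n^{\lambda/(\mu+2\lambda)}$. Sen
and Tan obtain this rate for an Exponential$(\lambda)$ event time from a cut-off
that depends on $\lambda$ and $\mu$.

\stm{Remark 2.} As $n\to\infty$, $M_n^*\to P\{T\ge\tau_G\}^2$. If this limit is
positive then $p$ is not identifiable, because $J$ can be changed on
$\{T\ge\tau_G\}$ without affecting the data. Note also that $M_n^*$ is governed
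by the heavier of the tails $\bar F_1,\bar F_2$. An estimator relying on the
lighter one can do better at a particular $P$, but then its risk at $P'$ is at
least $M_n^*/416$.

\topic{A confidence interval.} If cure is never observed, a cured individual can
hardly be told from one with a very late event. Any interval with coverage
$1-\beta$ under all laws must then contain 0 with probability at least
$1-\beta$, whatever $p$ is. In the present model the bias can be bounded from
the data.

We choose the cut-off from the even-numbered individuals and compute the
interval from the odd-numbered ones. Let $n\ge2$, and for $k\le n/2$ put
$$N_j^o(k)=\sum_{i\le k}\delta_{j,2i-1},\qquad
N_0^e(k)=\sum_{i\le k}\delta_{0,2i}.$$
Let $\kappa$ be the smallest minimizer of $k^{-1/2}+N_0^e(k)/k$ over
$1\le k\le n/2$. For $0<\beta<1$ and $z=\{\frac12\log(2/\beta)\}^{1/2}$, set
$$I_n=\Big[\frac{N_2^o(\kappa)}\kappa-\frac z{\sqrt\kappa},\
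1-\frac{N_1^o(\kappa)}\kappa+\frac z{\sqrt\kappa}\Big]\cap[0,1].$$

\stm{Theorem 3.} For every law of $(T,J)$ and every continuous $G$, we have
$P\{p\in I_n\}\ge1-\beta$, and the length of $I_n$ satisfies
$$E|I_n|\le6(2z+5)\inf_x\{1/\nu(x)+b(x)^2\}^{1/2}.$$
In particular $E|I_n|\le6(2z+5)\sigma^{-1}(M_n^*)^{1/2}$ if $0<p<1$.

\vskip 1em\noindent\textsc{Proof:} Condition on all the $Y$'s and on the
even-numbered pairs $(T_i,J_i)$. This fixes $\kappa$. Among the first $\kappa$
odd-numbered individuals, the number with $J=2$ is Binomial$(\kappa,p)$ and lies
between $N_2^o(\kappa)$ and $\kappa-N_1^o(\kappa)$. Hoeffding's inequality gives
the coverage.

Let $\Lambda=\kappa^{-1/2}+N_0^e(\kappa)/\kappa$,
$\Sigma(k)=\sum_{i\le k}S(Y_{2i})$ and $Q=\max_{k\ge0}\{\Sigma(k)-2N_0^e(k)\}$.
Since $S(Y_{2i-1})\le S(Y_{2i})$, the conditional mean length is at most
$$2z\kappa^{-1/2}+\Sigma(\kappa)/\kappa\le(2z+2+Q)\Lambda.$$
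Given the $Y$'s, $\exp\{\Sigma(k)/2-N_0^e(k)\}$ is a supermartingale, because
$1-e^{-1}>1/2$. So $P\{Q\ge t\}\le e^{-t/2}$ and $EQ^2\le8$.

Take $x,l,k$ as in the proof of Theorem 2(a). If $l\ge2$, then
$\Lambda\le k^{-1/2}+3N_0(l)/l$, which gives
$E[\Lambda^2\mid l]\le35/(l+1)+18b^2$. The last bound also holds for $l\le1$,
since $\Lambda\le2$. Thus $E\Lambda^2\le36(1/\nu+b^2)$, and the Cauchy--Schwarz
inequality finishes the proof.\done

\head{4. Limiting distributions}

From now on $G$ and the law of $(T,J)$ are fixed, and $0<p<1$. Let
$k_n\to\infty$ be real numbers, to be thought of as the effective sample size.
Put
$$r_n=\sigma/\sqrt{k_n},\qquad Z_n=(\hat p_n-p)/r_n,\qquad
[x]=\lceil xk_n\rceil.$$
Let $s_j(u)=\bar F_j(G^{-1}(1-u))$ for $0<u<1$, and $s_j(u)=q_j$ for $u\ge1$.
The limit of $Z_n$ depends on the non-decreasing functions
$$\psi_{jn}(x)=s_j(xk_n/n)/r_n,\qquad x>0,\quad j=1,2,$$
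which compare the two tails near the $[x]$-th latest inspection with the
standard error $r_n$.

We need three standard facts. First, $\bar G(Y_i)$ is the $i$-th smallest of $n$
uniform variables, and $\bar F_j(Y_i)=s_j(\bar G(Y_i))$ almost surely. So for
$0<x'<x<x''$, as long as $[x]\le n$,
\begin{equation}\label{os}
P\{\psi_{jn}(x')\le\bar F_j(Y_{[x]})/r_n\le\psi_{jn}(x'')\}\to1.
\end{equation}

Second, extend the random walk $U$ beyond $n$ and put $W_n(x)=U([x])/(k_nr_n)$.
By Donsker's theorem, $W_n$ converges weakly to a standard Brownian motion $W$.
By Eq.\eqref{doob}, $W_n(u)/u$ converges weakly to $W(u)/u$ in the uniform norm
on $[x,\infty)$, for each $x>0$.

Third, for $j=1,2$ and real $k>0$ let
$$V_j(h)=N_j(h)-\sum_{i\le h}F_j(Y_i),\qquad
\rho(k)=\max_{j,h}\frac{\sqrt k\,|V_j(h)|}{k+h}.$$
Then
\begin{equation}\label{hr}
P\{\rho(k)\ge t\}\le\frac1{2t^2},\qquad
\gamma_j(h)\le\frac{2\rho(k)(k+h)}{\sqrt k}\quad\mbox{for all }h.
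\end{equation}
The first bound is the H\'ajek--R\'enyi inequality, applied given the $Y$'s. The
second holds because $\sum_{i\le h}F_j(Y_i)+\rho(k)(k+h)/\sqrt k$ is a concave
majorant of $N_j$.

\topic{Abrupt tails.} We begin with tails that change quickly on the scale of the
inspection times.

\stm{Assumption A.1.} For some $1\le c\le\infty$,
\begin{itemize}
\item[(i)] $\psi_{1n}(x)\to0$ for $x<1$ and $\psi_{1n}(x)\to\infty$ for $x>1$;
\item[(ii)] $\psi_{2n}(x)\to0$ for $x<c$ and $\psi_{2n}(x)\to\infty$ for $x>c$;
\item[(iii)] $\psi_{1n}(y)-\psi_{1n}(x)\to\infty$ for $1<x<y<c$.
\end{itemize}

\stm{Example 2.} Let $\tau_j=\inf\{t:F_j(t)=q_j\}$. Suppose that
$\tau_2\le\tau_1$, that $\bar G(\tau_1)>0$, and that $F_1$ is strictly
increasing on $[\tau_2,\tau_1]$. Then A.1 holds with $k_n=n\bar G(\tau_1)$ and
$c=\bar G(\tau_2)/\bar G(\tau_1)$, so the rate is $\sqrt n$. For a case with
$c=\infty$, take $\tau_2<\infty$, $\bar F_1(t)=q_1e^{-t^2}$ and $G$ exponential,
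and define $k_n$ by $\psi_{1n}(1)=1$.

\stm{Theorem 4.} Under A.1,
\begin{itemize}
\item[(a)] with $Z,Z'$ independent standard normal variables,
$$Z_n\dto\sup_{1\le u\le c}\frac{W(u)}u\ \stackrel{d}{=}\
c^{-1/2}Z+(1-c^{-1})^{1/2}|Z'|;$$
\item[(b)] if $\hat k_n$ is the smallest $k\ge1$ with $N_0(k)>\sqrt k$ (or $n$ if
there is none), then, whatever the value of $c$,
$$\frac{\hat k_n(\hat p_n-p)^2}{\hat p_n(1-\hat p_n)}\dto\chi^2_1.$$
\end{itemize}
If A.1 holds with the two outcomes interchanged, the limit in (a) changes sign
and (b) is unchanged.

\vskip 1em\noindent\textsc{Proof:} (a) Fix $0<x<x'<1$. Given the $Y$'s, the mean
of $N_0([x'])$ is at most $[x']S(Y_{[x']})$, which is $o_P(k_nr_n)$ by
Eq.\eqref{os}. Hence Eq.\eqref{up} gives
$$Z_n\le\max_{h\ge[x]}\{N_2(h)/h-p\}/r_n+o_P(1).$$
If $c<\infty$, fix $c<y'<y$. For all $h$ with $[y]<h\le n$, if there are any,
$$N_2(h)/h-p\le2\rho(k_n)/\sqrt{k_n}-(1-y'/y)\bar F_2(Y_{[y']}).$$
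Divided by $r_n$, the right side tends to $-\infty$ in probability. For the
remaining $h$ we use Eq.\eqref{dom}. With $y=\infty$ when $c=\infty$, this gives
\begin{equation}\label{zup}
Z_n\le\sup_{x\le u\le y}W_n(u)/u+o_P(1).
\end{equation}
If $c=1$, the same argument for $j=1$ gives
$Z_n\ge\inf_{x\le u\le y}W_n(u)/u-o_P(1)$. The convergence follows on letting
$x\uparrow1$ and $y\downarrow1$.

Now let $c>1$. Fix $1<u<c$ and put $k=[u]$. We claim that
$\gamma_1(k)=o_P(\sqrt{k_n})$, a weak statement of the type proved by Kiefer and
Wolfowitz (1976). Take $\eps>0$ with $1<u-\eps$ and $u+\eps<c$, and let
$$\omega_n=\min\{F_1(Y_{[u-\eps]})-F_1(Y_k),\ F_1(Y_k)-F_1(Y_{[u+\eps]})\}.$$
By (iii) and Eq.\eqref{os}, $\omega_n\sqrt{k_n}\pto\infty$. Since $F_1(Y_i)$ is
non-increasing in $i$, for large $n$ and all $h$ we have
\begin{align*}
&N_1(h)-N_1(k)-(h-k)F_1(Y_k)\\
&\qquad\le V_1(h)-V_1(k)-\tfrac12\omega_n|h-k|\,I(|h-k|\ge3\eps k_n).
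\end{align*}
For $|h-k|\ge3\eps k_n$ we also have
$|V_1(h)-V_1(k)|\le C\rho(k_n)|h-k|/\sqrt{k_n}$, with $C$ depending only on $u$
and $\eps$. So, with probability tending to one, the right side of the display
is negative for all these $h$. In that case
$$\gamma_1(k)\le\max_{|h-k|<3\eps k_n}|V_1(h)-V_1(k)|.$$
By Kolmogorov's inequality this maximum exceeds $t\sqrt{k_n}$ with probability
at most $3\eps/(2t^2)$. As $\eps$ is arbitrary, the claim follows.

The non-negative variable $pk+U(k)-N_2(k)$ has conditional mean at most
$k\bar F_2(Y_k)$, so it is $o_P(\sqrt{k_n})$ by (ii). Eq.\eqref{low} now gives
$$Z_n\ge W_n(u)/u-o_P(1)\qquad\mbox{for each }1<u<c.$$
Take the maximum over finitely many $u$, let these fill $(1,c)$, and let
$x\uparrow1$, $y\downarrow c$ in Eq.\eqref{zup}. This proves the convergence.

By time inversion, the limit has the law of $\sup_{1/c\le t\le1}W(t)$. The
Markov property at $1/c$ and the reflection principle give the stated form.

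(b) Multiplying $c^{-1/2}Z+(1-c^{-1})^{1/2}|Z'|$ by the sign of $Z'$ produces a
standard normal variable. Hence $Z_n^2\dto\chi_1^2$, and it remains to show that
$\hat k_n/k_n\pto1$.

Let $x<1$; then $[x]<n$ for large $n$, by (i). For $i\le[x]$ we have
$\delta_{0i}\le I(T_i>Y_{[x]})$, and the latter variables are iid given the
$Y$'s. If $\hat k_n\le[x]$, one of their running averages exceeds $[x]^{-1/2}$.
By the maximal inequality for reverse martingales, this has conditional
probability at most $[x]^{1/2}S(Y_{[x]})=o_P(1)$.

Let $x>1$. If $[x]\ge n$, then $\hat k_n\le[x]$. Otherwise, by (i) and
Eq.\eqref{os}, the conditional mean of $N_0([x])$ divided by $\sqrt{k_n}$ tends
to infinity in probability. The conditional variance is at most the mean, so
$P\{\hat k_n\le[x]\}\to1$ by Chebyshev's inequality.

The last assertion of the theorem follows by symmetry.\done

\stm{Remark 3.} The limit in (a) is the skew-normal law of Azzalini (1985), in
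the representation of Henze (1986); its square is well known to be $\chi_1^2$.
It is normal for $c=1$ and half-normal for $c=\infty$. These are the limits of
the two estimators of Sen and Tan, the second going back to Robbins \emph{et
al.} (1968). For $c>1$ the limit has positive mean. Nevertheless, by (b), the
usual symmetric binomial interval around $\hat p_n$, with sample size
$\hat k_n$, has asymptotically exact coverage.

\topic{Gradual tails.} In Example 1 the bias and the standard error are of the
same order over a whole range of cut-offs, and a different limit arises.

\stm{Assumption A.2.} For $j=1,2$ and all $x>0$, $\psi_{jn}(x)\to\psi_j(x)$,
where $\psi_j$ is finite and continuous on $[0,\infty)$ and $\psi_j(0)=0$.
Further, $\psi=\psi_1+\psi_2$ is unbounded.

\vskip 1em Finiteness of the limits forces $k_n/n\to0$.

\stm{Example 3.} Let $s=s_1+s_2$ be regularly varying at 0 with index
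$\alpha>0$. Let the tails be balanced, in the sense that
$s_1(u)/s(u)\to\theta\in[0,1]$ as $u\downarrow0$. Choose $k_n$ so that
$\sqrt{k_n}\,s(k_n/n)\to\sigma$. Then A.2 holds with $\psi_1(x)=\theta x^\alpha$
and $\psi_2(x)=(1-\theta)x^\alpha$. This covers exponential event, cure and
inspection times with any three rates.

\vskip 1em To describe the limit, let $\mathcal C_R$ be the set of functions $f$
on $[0,R]$ for which $f+\psi_1$ is non-decreasing and $f-\psi_2$ is
non-increasing. This set is convex, closed and equicontinuous, and its members
have variation at most $\psi(R)$. Consider on it the functional
$$\tfrac12\int_0^Rf^2\,dx-\int_0^Rf\,dW,\qquad\mbox{where }
\int_0^Rf\,dW=f(R)W(R)-\int_0^RW\,df.$$
It is strictly convex, continuous in the uniform norm, and tends to infinity
with $|f(0)|$. So it has a unique minimizer $f_R$, the projection of white noise
on $\mathcal C_R$.

For $f\in\mathcal C_R$ put $H_f(x)=W(x)-\int_0^xf$. Call $f$ \emph{extremal} if
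$f+\psi_1$ is constant on every interval where $H_f>0$, and $f-\psi_2$ is
constant on every interval where $H_f<0$.

\stm{Lemma 2.}
\begin{itemize}
\item[(a)] $f_R$ is extremal and $H_{f_R}(R)=0$.
\item[(b)] If $f\in\mathcal C_R$ is extremal, then $|f(0)-f_R(0)|\le|H_f(R)|/R$.
\item[(c)] If $\varphi$ is affine and $\varphi(y)\ge W(y)-\int_0^y\psi_2$ for all
$y\ge0$, then $f_R(0)\le\varphi(x)/x+\psi(x)$ for $0<x\le R$. The same holds with
$(-f_R,-W,\psi_1)$ in place of $(f_R,W,\psi_2)$.
\end{itemize}

\noindent\textsc{Proof:} (a) Write $f=f_R$ and $H=H_f$. For $g\in\mathcal C_R$,
the derivative of the functional in the direction $g-f$ is
$$-(g-f)(R)H(R)+\int_0^RH\,d(g-f)\ge0.$$
Taking $g-f$ constant gives $H(R)=0$. Taking
$dg=I(H\le0)\,d\psi_2-I(H>0)\,d\psi_1$ then gives
$\int H^+d(f+\psi_1)+\int H^-d(\psi_2-f)\le0$. Both integrals are non-negative,
so both vanish.

(b) Let $f,g$ be extremal with $f(0)>g(0)$, and put
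$\Delta(x)=H_g(x)-H_f(x)=\int_0^x(f-g)$. This is positive for small $x>0$. Near
any point where $\Delta>0$, either $H_g>0$ or $H_f<0$, and in both cases $f-g$
is non-decreasing there. Thus $f-g\ge f(0)-g(0)$ up to the first positive zero
of $\Delta$. So there is no such zero, and $\Delta(R)\ge R\{f(0)-g(0)\}$. Apply
this to $f$ and $f_R$, in the appropriate order.

(c) Let $H=H_{f_R}$ and
$\Pi(x)=\int_0^x(f_R-\psi_2)=W(x)-\int_0^x\psi_2-H(x)$. Where $H\ge0$ we have
$\Pi\le\varphi$. On each component of $\{H<0\}$ the function $\Pi$ is affine,
and $H=0$ at both ends. Hence $\Pi\le\varphi$ on $[0,R]$, and
$$f_R(0)-\psi(x)\le f_R(x)-\psi_2(x)\le\Pi(x)/x\le\varphi(x)/x.$$
The second assertion follows by symmetry.\done

\stm{Theorem 5.} Under A.2,
\begin{itemize}
\item[(a)] $\xi=\lim_{R\to\infty}f_R(0)$ exists in probability, and $Z_n\dto\xi$;
\item[(b)] $\xi$ has unbounded support, and $E\exp(t\xi^2)<\infty$ for every $t$.
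In particular its law is non-degenerate and is not normal, half-normal or
skew-normal.
\end{itemize}

\noindent\textsc{Proof:} (a) Eq.\eqref{basic} with $k=[1]$ and $l=[2]$, together
with Eq.\eqref{doob} and Eq.\eqref{os}, gives $Z_n=O_P(1)$. In particular
$\hat q_j\pto q_j>0$.

\vskip 0.5em\noindent\emph{Step 1: the error in estimating $S$ is $o_P(r_n)$.} We
show that, uniformly on compact subsets of $[0,\infty)$,
\begin{equation}\label{shat}
\hat\psi_n(x):=\hat S_{[x]}/r_n\pto\psi(x).
\end{equation}
Call $h$ a jump if it is a 1-point or a 2-point. By Eq.\eqref{kt}, Lemma 1(b)
and Eq.\eqref{hr}, there is $e_n=o_P(1)$ such that $d(h)\le e_n(k_n+h)$ at every
jump $h$. Recall that $d\ge0$ everywhere.

Fix $0<x<y$, and put $k=[x]$, $l=[y]$. If $\hat S_k>0$, let $h_0$ be the largest
jump $<k$. Then $\hat S_i\ge\hat S_k$ for $i>h_0$, so
$$\frac{N_0(l)-N_0(h_0)}{l-h_0}\ge\hat S_k\,\frac{D(l)-D(h_0)}{l-h_0}
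\ge\hat S_k(1-o_P(1)).$$
If $\hat S_l<1$, let $h_1$ be the smallest jump $\ge l$. Then
$\hat S_i\le\hat S_l$ for $i\le h_1$, so
$$\frac{N_0(h_1)-N_0(k)}{h_1-k}\le\hat S_l\,\frac{D(h_1)-D(k)}{h_1-k}
\le\hat S_l(1+o_P(1)).$$
Here we used that $(k_n+h)/(h-k)$ is bounded uniformly in $h\ge l$.

Now $\delta_{0i}\le I(T_i>Y_l)$ for $i\le l$, and $\delta_{0i}\ge I(T_i>Y_k)$ for
$i>k$. Given the $Y$'s, each of these two comparison sequences is iid. Each of
the two averages above has one fixed end and at least $l-k$ terms. By Doob's
inequality, as in Eq.\eqref{doob}, all such averages of the comparison sequences
are within $O_P(\{S(Y_l)/(l-k)\}^{1/2})=o_P(r_n)$ of their means. Thus, by
Eq.\eqref{os},
$$\hat\psi_n(x)\le\psi(y)+o_P(1),\qquad\hat\psi_n(y)\ge\psi(x)-o_P(1).$$
These bounds are trivial when $\hat S_k=0$ and $\hat S_l=1$, respectively. Since
$\hat\psi_n$ is monotone, $\hat\psi_n(0)=0$ and $\psi$ is continuous,
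Eq.\eqref{shat} follows.

\vskip 0.5em\noindent\emph{Step 2: subsequential limits are extremal.} Let
$g_{jn}(x)=(\hat F_{j,[x]}-q_j)/r_n$. These functions are non-increasing,
$g_{1n}+g_{2n}=-\hat\psi_n$, and $g_{2n}(0)=Z_n$. Their increments are therefore
bounded in size by those of $\hat\psi_n$. By Step 1, $(g_{2n},W_n)$ is tight on
compact intervals, with continuous limit points. Along a subsequence let it
converge in law, on all compact intervals, to $(f-\psi_2,W)$. Then $g_{1n}$
converges jointly to $-f-\psi_1$. So $f\in\mathcal C_R$ for every $R$, and
$Z_n\dto f(0)$ along the subsequence.

Put $H_n(x)=W_n(x)-\int_0^x(g_{2n}+\psi_2)$, which converges jointly to $H_f$.
The difference $(-1)^jU(h)-V_j(h)$ is a conditionally centred sum of the
indicators $I(J_i=j,T_i>Y_i)$, $i\le h$. By Kolmogorov's inequality it is
$o_P(\sqrt{k_n})$, uniformly in $h\le[R]$. Using Eq.\eqref{os} and
Eq.\eqref{shat}, we obtain, uniformly in $x\le R$,
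\begin{align*}
\frac1{k_nr_n}\sum_{i\le[x]}(\delta_{ji}-\hat F_{ji})
&=(-1)^jW_n(x)-\int_0^x(\psi_j+g_{jn})+o_P(1)\\
&=(-1)^jH_n(x)+o_P(1).
\end{align*}
The quantity $\hat q_ja_j([x])$ is the same sum with weights
$\hat q_j/\hat F_{ji}$. These weights are monotone in $i$ and tend to 1 in
probability, uniformly in $i\le[R]$. Summation by parts therefore gives
\begin{equation}\label{score}
\hat q_ja_j([x])/(k_nr_n)=(-1)^jH_n(x)+o_P(1),\quad\mbox{uniformly in }x\le R.
\end{equation}

Pass to an almost surely convergent representation of all these processes. On a
compact interval where $H_f<0$, Eq.\eqref{score} shows that $a_2([x])<0$ for
large $n$. By Lemma 1(a) no such $[x]$ is a 2-point, so $g_{2n}$ is constant on
the interval, and hence so is $f-\psi_2$. In the same way $f+\psi_1$ is constant
on intervals where $H_f>0$. Thus $f$ is extremal on every $[0,R]$.

\vskip 0.5em\noindent\emph{Step 3: identification of the limit.} By
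Eq.\eqref{score}, Lemma 1(b) and Eq.\eqref{hr},
$$|H_n(R)|\le\frac{\max_j\gamma_j([R])}{\sigma\sqrt{k_n}}+o_P(1)
\le\frac{4\sqrt R}\sigma\,\rho([R])+o_P(1).$$
Hence $P\{|H_f(R)|>4t\sqrt R/\sigma\}\le1/(2t^2)$ for all $t,R>0$. By Lemma 2(b),
$f_R(0)\pto f(0)$ as $R\to\infty$. Since $f_R(0)$ is a function of $W$ alone,
the limit $\xi$ exists, and $f(0)$ has its law whichever subsequence was chosen.

\vskip 0.5em(b) One of $\psi_1,\psi_2$ is unbounded; by symmetry, say $\psi_2$.
For any $t$, the continuous function $1-ty+\int_0^y\psi_2$ is positive at 0 and
grows faster than linearly. So $W$ stays below it for all $y\ge0$ with positive
probability. On that event, Lemma 2(c) with $\varphi(y)=1-ty$ gives
$\xi\le1-t+\psi(1)$. The support is therefore unbounded.

Next let $\Gamma_x=\sup_{y\ge0}\sqrt x\,|W(y)|/(x+y)$. By scaling, its law does
not depend on $x$. Also $\Gamma_1\le\sup_{y\le1}|W(y)|+\sup_{y\ge1}|W(y)|/y$, so
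$E\exp(t_0\Gamma_1^2)<\infty$ for some $t_0>0$. Both parts of Lemma 2(c), with
$\varphi(y)=\Gamma_x(x+y)/\sqrt x$, give
$$|\xi|\le2\Gamma_x/\sqrt x+\psi(x).$$
Taking $x\ge8t/t_0$ shows that $E\exp(t\xi^2)<\infty$ for any $t>0$.\done

\stm{Remark 4.} If $\psi_1=\psi_2$, then $\xi$ is symmetric. If $\psi_2\equiv0$,
then $f_R$ is non-increasing, so $f_R(0)\ge W(R)/R$ by Lemma 2(a), and
$\xi\ge0$. Thus, to first order, the NPMLE can only overestimate the cure-rate
when the tail of the cure time is negligible beside that of the event time.
Assumptions A.1 and A.2 do not cover all tails, and the law of $\xi$ involves
the unknown $\psi_1,\psi_2$. The interval of Theorem 3 is valid in every case.

\vskip 3em\centerline{\bf REFERENCES}
\begin{description}
\item Azzalini, A. (1985). A class of distributions which includes the normal
ones. \emph{Scand. J. Statist.} \textbf{12}, 171--178.
\item Betensky, R.A. \& Schoenfeld, D.A. (2001). Nonparametric estimation in a
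cure model with random cure times. \emph{Biometrics} \textbf{57}, 282--286.
\item Cai, T.T. \& Low, M.G. (2015). A framework for estimation of convex
functions. \emph{Statist. Sinica} \textbf{25}, 423--456.
\item Donoho, D.L. \& Liu, R.C. (1991). Geometrizing rates of convergence, II.
\emph{Ann. Statist.} \textbf{19}, 633--667.
\item Groeneboom, P., Maathuis, M.H. \& Wellner, J.A. (2008a). Current status
data with competing risks: consistency and rates of convergence of the MLE.
\emph{Ann. Statist.} \textbf{36}, 1031--1063.
\item Groeneboom, P., Maathuis, M.H. \& Wellner, J.A. (2008b). Current status
data with competing risks: limiting distribution of the MLE. \emph{Ann.
Statist.} \textbf{36}, 1064--1089.
\item Henze, N. (1986). A probabilistic representation of the `skew-normal'
distribution. \emph{Scand. J. Statist.} \textbf{13}, 271--275.
\item Hudgens, M.G., Satten, G.A. \& Longini, I.M. (2001). Nonparametric maximum
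likelihood estimation for competing risks survival data subject to interval
censoring and truncation. \emph{Biometrics} \textbf{57}, 74--80.
\item Jewell, N.P., van der Laan, M. \& Henneman, T. (2003). Nonparametric
estimation from current status data with competing risks. \emph{Biometrika}
\textbf{90}, 183--197.
\item Kiefer, J. \& Wolfowitz, J. (1976). Asymptotically minimax estimation of
concave and convex distribution functions. \emph{Z. Wahrsch. Verw. Gebiete}
\textbf{34}, 73--85.
\item Kulikov, V.N. \& Lopuha\"a, H.P. (2006). The behavior of the NPMLE of a
decreasing density near the boundaries of the support. \emph{Ann. Statist.}
\textbf{34}, 742--768.
\item Laska, E.M. \& Meisner, M.J. (1992). Nonparametric estimation and testing
in a cure model. \emph{Biometrics} \textbf{48}, 1223--1234.
\item Maathuis, M.H. \& Hudgens, M.G. (2011). Nonparametric inference for
competing risks current status data with continuous, discrete or grouped
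observation times. \emph{Biometrika} \textbf{98}, 325--340.
\item Malov, S.V. (2019). Uniform convergence rate of nonparametric maximum
likelihood estimator for the current status data with competing risks.
arXiv:1909.06164.
\item Robbins, H., Siegmund, D. \& Wendel, J. (1968). The limiting distribution
of the last time $s_n\ge n\eps$. \emph{Proc. Nat. Acad. Sci.} \textbf{61},
1228--1230.
\item Safari, W.C., L\'opez-de-Ullibarri, I. \& J\'acome, M.A. (2021). A
product-limit estimator of the conditional survival function when cure status is
partially known. \emph{Biom. J.} \textbf{63}, 984--1005.
\item Sen, A. \& Tan, F. (2007). Cure-rate estimation under Case-1 interval
censoring. arXiv:math/0701358.
\item Woodroofe, M. \& Sun, J. (1993). A penalized maximum likelihood estimate of
$f(0+)$ when $f$ is non-increasing. \emph{Statist. Sinica} \textbf{3}, 501--515.
\end{description}

\end{document}
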